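# Additive Complexity Bounds for Distributed Gradient-based Optimization with Coupled Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents that minimize a sum of smooth convex costs over closed convex local sets, subject to $m$ coupled linear equalities that admit a multiplier. Dual methods solve a local minimization problem after every price update. Gradient-based methods avoid this, but communicate after every gradient step. We show that both costs can be avoided together when $m$ is small.

Let $\kappa$ be the condition number of the costs, after regularization if necessary, so that one local minimization takes about $\sqrt\kappa$ accelerated steps. On a fixed network of diameter $D$, our deterministic algorithm solves the coupled problem in $\tilde O(\sqrt\kappa+m^5+Dm^4)$ rounds. A round allows one gradient and one projection per agent, and $O(m)$ numbers per link. The number of agents and the scale of the constraint matrix enter only logarithmically, and no rank condition or error bound is assumed.

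With unrestricted communication, $\tilde O(\sqrt\kappa+m)$ gradients and projections suffice. Together with a lower bound, this determines the deterministic oracle complexity for convex costs in high dimension, up to logarithms. The algorithms use known bounds on the data and solve explicit auxiliary convex programs exactly. That arithmetic is not counted.

## 1. Introduction

In economic dispatch and other resource allocation problems, many agents with complicated private models share a few balance equations. Two costs dominate a distributed solution: evaluating the private models, and passing information across the network.

One family of algorithms lets every agent answer each new price with an $\operatorname{argmin}$ over its local set, as in Refs. [2, 3]. Qiu and Lin [1] point out that this is expensive for general costs. Like some methods of Ref. [4], their algorithm takes one projected gradient step per communication instead. They state an $o(1/k)$ rate for the squared optimality residual, and a linear rate for strongly convex costs without local constraints. Their work raises a basic question. How many gradient steps and projections are needed to replace all the $\operatorname{argmin}$ operations, and must the saving be paid for in communication?

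When $m$ is unrestricted, the known costs multiply. For strongly convex costs without local constraints, Ref. [5] shows that the optimal number of communication rounds for linear-span methods is of order $\sqrt{\kappa\kappa_A\kappa_W}\log(1/\varepsilon)$. Here $\kappa_A$ and $\kappa_W$ are condition numbers of the constraints and the network. For convex costs, order $1/\varepsilon$ multiplications by the constraint matrix are necessary [6]. Sliding methods [7] save gradients, but keep order $1/\varepsilon$ projections and communications.

Another line of work exploits a small $m$. A cutting-plane method on the multiplier, with an accelerated inner solver, needs $\tilde O(m)$ price updates and $\tilde O(m\sqrt\kappa)$ gradient steps [8, 9]. The closest result to ours is that of Fomin and Gasnikov [10]. For saddle-point problems with an $m$-dimensional block, they reduce the second count to $\tilde O(m+\sqrt{m\kappa})$. This is still the work of $\sqrt m$ local minimizations.

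This paper removes the factor depending on $m$ from the leading term. Its contributions, under the assumptions and the cost model of Section 2, are the following.

1. We solve the coupled problem in $\tilde O(\sqrt\kappa+m^5+Dm^4)$ rounds (Theorem 2). Once $\sqrt\kappa\ge m^5+Dm^4$, the whole computation takes, up to logarithms, as many rounds as a single local minimization. The number of communication rounds depends only logarithmically on $\kappa$, $n$ and $1/\varepsilon$.
2. If communication is unrestricted, $\tilde O(\sqrt\kappa+m)$ gradients *and projections* per agent suffice (Theorem 1). For convex costs in high dimension, the better of this bound and the classical penalty bound is optimal among deterministic methods, up to logarithms (Theorem 3).

The first result rests on a simple observation. A crude solution can be computed by many cheap local minimizations. It reveals coordinates in which the uncertainty in the price, multiplied by the total uncertainty in the allocations, is only $\tilde O(m^4)$ times the target accuracy. A primal–dual method then needs $\tilde O(m^4)$ price updates. Its local subproblems contain a stiff term of rank at most $m$, and the solver behind the second result handles that term at additive cost.

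Several ingredients are borrowed. Lemma 2 adapts the method of inscribed ellipsoids [11]. Acceleration through line searches goes back to Nemirovski; see Ref. [12]. Null and serious steps come from bundle methods, and Ref. [13] also amortizes oracle calls through inner approximations. The change of coordinates is a form of ellipsoidal rounding [14]. The last stage combines the predictor–corrector method of Ref. [15], the proximal extrapolation of Ref. [16] and a radial version of the hyperbolic entropy of Ref. [17].

Section 2 states the problem and the cost model. Section 3 constructs the algorithms and Section 4 analyzes them. Section 5 gives lower bounds, and Section 6 concludes.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, and $\|b\|_\Sigma^2=b^{\rm T}\Sigma b$. The projection onto $X$ is $\mathcal P_X$, and $\psi^*$ is the convex conjugate of $\psi$. We write $\mathcal D_f(x,v)=f(x)-f(v)-\langle\nabla f(v),x-v\rangle$. If $f$ is convex and $L$-smooth, then
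$$\|\nabla f(x)-\nabla f(v)\|^2\le 2L\,\mathcal D_f(x,v).\tag{1}$$
For $\Sigma\succ0$, the ellipsoid $\mathcal E(\zeta,\Sigma)$ is $\{\zeta':\|\zeta'-\zeta\|_{\Sigma^{-1}}\le1\}$. It lies in the half-space $\{\langle b,\cdot\rangle+c\ge0\}$ exactly when the *slack* $\langle b,\zeta\rangle+c$ is at least $\|b\|_\Sigma$. A $\delta$-minimizer is a feasible point whose value is within $\delta$ of the minimum. The letter $C$ denotes absolute constants.

## 2. Problem Formulation

### 2.1 Optimization Problem

Consider
$$\min_{x\in X}\ f(x)=\sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad Ax=d,\tag{2}$$
where $X=\prod_iX_i$, $A=[A_1\ \cdots\ A_n]$, $A_i\in\mathbb R^{m\times p}$ and $d=\sum_id_i$. Agent $i$ holds $f_i$, $X_i$, $A_i$ and $d_i$.

**Assumption 1.** Each $X_i\subseteq\mathbb R^p$ is nonempty, closed and convex. Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^p$, where $\mu=0$ is allowed.

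**Assumption 2.** Problem (2) has a solution $x^\circ$ and a multiplier $y^\circ$, meaning that $x^\circ$ minimizes $f(x)+\langle y^\circ,Ax-d\rangle$ over $X$. The agents know $n$, $L$, $\mu$, their blocks of a point $x^{\rm in}$, and positive bounds
$$R\ge\|x^{\rm in}-x^\circ\|,\qquad M\ge\|y^\circ\|,\qquad a\ge\|A\|.$$

A multiplier exists under the Slater condition of Ref. [1]. An *$\varepsilon$-solution* is a point $x\in X$ with
$$|f(x)-f(x^\circ)|\le\varepsilon,\qquad\|Ax-d\|\le\varepsilon/M.$$
Define
$$\kappa=1+\frac{L}{\max\{\mu,\varepsilon/R^2\}},\qquad \mathcal N=2+n+m+\frac{LR^2}{\varepsilon}+\frac{aMR}{\varepsilon}.$$
The notation $\tilde O$ hides an absolute constant and a fixed power of $\log\mathcal N$.

### 2.2 Communication Model

The agents form a fixed, connected, undirected graph of diameter $D$. A rooted spanning tree of depth at most $D$ is given.

In a *local step*, an agent evaluates $f_i$ and $\nabla f_i$ at one point and projects one point onto $X_i$. It has no other access to $f_i$ and $X_i$. In a *round*, every agent may take one local step and send $O(m)$ real numbers to each neighbor. Thus a round matches one iteration of the algorithm in Ref. [1]. At the end, agent $i$ outputs $x_i$.

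A *network sum* gives all agents the sum of their local vectors of length $m+1$. It takes at most $2D$ rounds along the tree.

Arithmetic on stored data is exact and is not counted. As in the usual analysis of bundle methods, this includes solving explicit convex programs built from earlier oracle answers.

## 3. Algorithm Development

### 3.1 Reduction to a Strongly Convex Problem

Rescale the variables, the costs and the constraints so that $R=M=\varepsilon=1$. We may assume $a\ge1$. If $\mu<1$, add $\frac12\|x_i-x_i^{\rm in}\|^2$ to each $f_i$ and replace $(\mu,L)$ by $(1,L+1)$. In both cases we now have $\mu\ge1$ and $L/\mu\le\kappa$. By Lemma 1 below, it suffices to find a $\frac12$-minimizer of
$$\min_{x\in X}\ f(x)+2\|Ax-d\|^2.\tag{3}$$

### 3.2 A Solver for Problems with a Stiff Term of Low Rank

Problem (3), and all local problems that arise later, have the form
$$P^*=\min_{x\in X}P(x),\qquad P(x)=f(x)+\psi(Bx).\tag{4}$$
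In this subsection and in Lemma 3, the symbols are generic. The set $X\subseteq\mathbb R^p$ is closed and convex, and $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. The matrix $B$ has $m$ rows. The function $\psi$ is explicitly known, convex and $\rho$-smooth. We want a cost that is logarithmic in $\rho$.

Suppose that $x^0\in X$ and $P(x^0)-P^*\le\Delta$. Set
$$s^0=\nabla f(x^0),\quad L_1=33L,\quad\lambda=14\sqrt{L\mu},\quad\eta=\frac\Delta{32},\quad\theta=\frac{\eta}{C_0(m+\sqrt{L/\mu})\,\Gamma},$$
where $\Gamma=\log(2+(L+\rho\|B\|^2)/\mu)$ and $C_0$ is a sufficiently large absolute constant. We separate the point $v$ at which $f$ is evaluated from the point $x\in X$ by using
$$\Psi(v,x)=f(v)+\langle s^0,x-v\rangle+\tfrac{L_1}2\|x-v\|^2+\psi(Bx).$$

The solver stores points $x^j\in X$ with offsets $c_j\ge0$. They define the polyhedron
$$K=\{\zeta=(s,y,t)\in\mathbb R^{p+m+1}:\ t\le\langle s,x^j\rangle+\langle y,Bx^j\rangle+c_j\ \text{ for all }j\}.$$
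Let
$$\Pi=\operatorname{diag}\Big(\frac{I_p}{\theta L_1},\frac{I_m}{\theta\rho},0\Big),\qquad\bar\Pi=\operatorname{diag}\Big(\frac{I_p}{\theta L_1},\frac{I_m}{\theta\rho},\frac1{\theta^2}\Big),$$
$$\omega(\Sigma)=\tfrac12\big[\operatorname{tr}(\Pi\Sigma)-p-m-\log\det(\bar\Pi\Sigma)\big].$$
Our model of $P$ is $F=f+h$, where
$$h(v)=\max_{\mathcal E(\zeta,\Sigma)\subseteq K}\Big\{t-\langle s,v\rangle-\frac{\|s-s^0\|^2}{2L_1}-\psi^*(y)-\theta\,\omega(\Sigma)\Big\}.\tag{5}$$
Without the ellipsoid and the offsets, (5) is the dual of minimizing $\Psi(v,\cdot)-f(v)$ over the convex hull of the stored points. The ellipsoid will ensure that each added point lowers the model by a fixed amount.

Program (5) is convex in $(\zeta,\Sigma^{1/2})$. Its maximum is attained, because the objective is coercive on the feasible set. To see this, use the constraint $j=0$, the $(1/\rho)$-strong convexity of $\psi^*$, and $\Pi+b_0b_0^{\rm T}\succ0$ for $b_0=(x^0,Bx^0,-1)$.

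Maximizing over all variables except $s$ leaves a $(1/L_1)$-strongly concave function of $s$. Hence $h$ is convex and $L_1$-smooth, with $\nabla h(v)=-s$ at the maximizer. In particular, $F$ is $34L$-smooth.

**Algorithm 1 (one phase of the solver).**

1. Set $v=z=x^0$. Store $x^0$ with $c_0=0$.
2. Repeat the following until $\lceil1000\sqrt{L/\mu}\rceil$ serious steps have been taken.
   - Move $v$ along the segment $[v,z]$, without increasing $F(v)$, so that $\langle\nabla F(v),z-v\rangle\ge-\eta$.
   - Take $(s,y)$ from the maximizer of (5). Compute
   $$G=\nabla f(v)-s,\qquad x^+=\mathcal P_X\Big(z-\frac{s+B^{\rm T}y}\lambda\Big),\qquad c^+=\frac\lambda4\|x^+-z\|^2.$$
   - *Null step.* Store $(x^+,c^+)$ if
   $$\langle s,x^+-v\rangle+\langle y,Bx^+\rangle-\psi^*(y)+c^+\le h(v).\tag{6}$$
   - *Serious step.* Otherwise set $z\leftarrow x^+-G/\lambda$ and $v\leftarrow v-G/(34L)$.
3. Return the minimizer of $\Psi(v,\cdot)$ over the convex hull of the stored points.

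For the line search, let $g(\alpha)=F(v+\alpha(z-v))$. Take $\alpha=0$ if $g'(0)\ge0$, and $\alpha=1$ if $g'(1)\le0$. Otherwise bisect on the sign of $g'$, and take the left endpoint as soon as its derivative is at least $-\eta$. This uses $O(\log(2+L\|z-v\|^2/\eta))$ gradients.

### 3.3 The Distributed Algorithm

Add an agent $n+1$, simulated by the root, with
$$X_{n+1}=\mathbb R^m,\qquad f_{n+1}=\tfrac\mu2\|\cdot\|^2,\qquad A_{n+1}=-\tfrac{\sqrt\mu}2I_m,\qquad d_{n+1}=0.$$
Problem (2) for these $n+1$ agents is equivalent to (3). Here and in Section 4.2, $f$, $X$ and $A$ refer to this enlarged problem, and $a$ is increased accordingly. Its solution, multiplier and optimal value are $x^*$, $y^*$ and $f^*$.

An epoch starts from a point $x^{\rm c}$ and a bound $r\ge\|x^{\rm c}-x^*\|$. Set $\ell=m^2\mu$ and $\Delta=\ell r^2$. Define
$$\mathcal L_i(x_i,y)=f_i(x_i)+\langle y,A_ix_i-d_i\rangle+\tfrac\ell2\|x_i-x_i^{\rm c}\|^2,\qquad q_i(y)=\min_{X_i}\mathcal L_i(\cdot,y),$$
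and let $\mathcal L=\sum_i\mathcal L_i$ and $q=\sum_iq_i$. Also set
$$\varrho=4+6m\sqrt\Delta,\qquad K_0=[-\varrho,\varrho]^m,\qquad\delta=\min\Big\{\frac\Delta4,\frac{\ell\Delta^2}{256\,m\varrho^2a^2}\Big\}.$$

To *query* a price $y$, each agent computes a $\delta/(n+1)$-minimizer $\hat x_i$ of $\mathcal L_i(\cdot,y)$. One network sum then reports $\mathcal L(\hat x,y)$ and $A\hat x-d$. The *cut* of this query is the half-space $\{y':\langle A\hat x-d,y'-y\rangle\ge0\}$. All agents repeat the same calculations on prices.

**Algorithm 2 (one epoch).**

*Stage 1: crude solution.* Start with $K=K_0$. Query the center of the largest ellipsoid in $K$, and intersect $K$ with the cut. Do this $\lfloor49m\log(\varrho a/\sqrt{2\delta\ell})\rfloor+1$ times, stopping early if $A\hat x=d$. Let $\hat q$ be the largest reported value, and let $\tilde x$ be the corresponding response.

*Stage 2: rescaling.* Reset $K=K_0$. Set $Z=r_0^2I_m$, where $r_0=\Delta/(3ra\sqrt{n+1})$. Repeat the following.

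- Let $\mathcal E(\bar y,\Sigma)$ be the largest ellipsoid in $K$. Stop if $\Sigma\preceq4Z$.
- Otherwise choose $e$ with $\|e\|_{\Sigma^{-1}}=\frac12$ and $\|e\|_{Z^{-1}}>1$. Query $\bar y+e$ and $\bar y-e$.
- If a reported value is below $\hat q-\Delta$, intersect $K$ with the cut of that query. Otherwise *accept* the pair and set $Z\leftarrow Z+ee^{\rm T}$.

Let $J$ be the number of accepted pairs. Keep the final $\bar y$, and set
$$S=10mZ^{1/2},\qquad W=10m(6J+1)\Delta.$$

*Stage 3: refinement.* Set
$$\beta=\frac W{n+1},\qquad H=2W\operatorname{arsinh}(2n+2),\qquad\nu=\frac H{9r^2},\qquad T=\Big\lceil\frac{48H}{\mu r^2}\Big\rceil.$$
Define $\varphi$ on $\mathbb R^m$ through its conjugate $\varphi^*(\pi)=\beta(\cosh\|\pi\|-1)$. Let
$$w_i(z)=SA_i(z_i-\tilde x_i),\qquad\Omega(z)=\frac\nu2\|z\|^2+\sum_i\varphi(w_i(z)),\qquad U^k=S(Az^k-d).$$
Let $\mathcal B=\{\xi\in\mathbb R^m:\|\xi\|\le\frac12\}$. Starting from $x^0=z^0=\tilde x$ and $\xi^0=0$, compute for $k=0,\dots,T-1$
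$$\begin{aligned}
\hat\xi^k&=\mathcal P_{\mathcal B}\big(\xi^k+U^k/(50H)\big),\\
z^{k+1}&=\text{a }\delta'\text{-minimizer of }\Phi_k,\\
x^{k+1}&=(kx^k+z^{k+1})/(k+1),\\
\xi^{k+1}&=\mathcal P_{\mathcal B}\big(\xi^k+U^{k+1}/(50H)\big).
\end{aligned}\tag{7}$$
Here
$$\Phi_k(z)=(k+1)f\Big(\frac{kx^k+z}{k+1}\Big)+\langle\bar y+S\hat\xi^k,Az-d\rangle+\mathcal D_\Omega(z,z^k)$$
is minimized subject to $(kx^k+z)/(k+1)\in X$. The tolerance $\delta'$ is defined by
$$\delta'(1+2TL_\Omega/\nu)=H/T,\qquad L_\Omega=\nu+\|S\|^2a^2/\beta.$$
Return $x^T$.

The function $\Phi_k$ separates over the agents. Each agent minimizes its part to accuracy $\delta'/(n+1)$ with Algorithm 1. An iteration of (7) needs one network sum.

## 4. Convergence Analysis

### 4.1 Number of Local Steps

**Lemma 1.** *Under Assumptions 1 and 2, every $\frac12$-minimizer of (3) is an $\varepsilon$-solution. The enlarged problem satisfies $\|x^*-(x^{\rm in},0)\|\le4$ and $\|y^*\|\le4$.*

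*Proof.* Let $f^\circ$ be the original optimal value and write $u=Ax-d$. On $X$, the original cost is at least $f^\circ-\|u\|$. At $x^\circ$, the objective of (3) is at most $f^\circ+\frac12$. A $\frac12$-minimizer therefore has cost at most $f^\circ+1$ and satisfies $2\|u\|^2-\|u\|\le1$. Hence $\|u\|\le1$, which proves the first claim.

The minimum of (3) is at least $f^\circ-\frac18$. By strong convexity, its minimizer is within distance $2$ of $x^\circ$, and so within distance $3$ of $x^{\rm in}$. With $u$ evaluated at this minimizer, we have $x^*_{n+1}=2u/\sqrt\mu$ and $y^*=4u$. The remaining claims follow. ∎

The next lemma drives both algorithms.

**Lemma 2.** *Let $\Pi\succeq0$, and let $g$ be a function, possibly taking the value $-\infty$, such that $g(\zeta)+\frac12\|\zeta\|_\Pi^2$ is concave. For a polyhedron $K$, put*
$$V(K)=\sup_{\mathcal E(\zeta,\Sigma)\subseteq K}\Big\{g(\zeta)-\tfrac12\operatorname{tr}(\Pi\Sigma)+\tfrac12\log\det\Sigma\Big\}.$$
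*Suppose that $V(K)$ is finite and attained at $(\zeta_0,\Sigma_0)$. Let $K'$ be the intersection of $K$ with a half-space that has normal $b\ne0$ and slack at most $\frac12\|b\|_{\Sigma_0}$ at $\zeta_0$. Then $V(K')\le V(K)-\frac1{49}$.*

*Proof.* A linear change of variables shifts all values by the same constant. We may therefore assume $\Sigma_0=I$ and $\|b\|=1$. Take any ellipsoid $\mathcal E(\zeta_1,Q^2)\subseteq K'$ with $Q\succ0$ and finite value $V_1$. Put $\bar\zeta=(\zeta_0+\zeta_1)/2$ and $e=\zeta_1-\zeta_0$. Then
$$g(\bar\zeta)\ge\tfrac12\big(g(\zeta_0)+g(\zeta_1)\big)+\tfrac18\|e\|_\Pi^2.$$
We construct an ellipsoid in $K$ whose value is at least $\frac12(V(K)+V_1)+\frac12\log\frac{49}{48}$. This gives $V_1\le V(K)-\log\frac{49}{48}$ and proves the lemma.

Suppose first that $Q$ has an eigenvalue $\gamma\le\frac34$. The ellipsoid $\mathcal E(\bar\zeta,(I+Q)^2/4)$ lies in $K$ by convexity. Since $(I+Q)^2/4\preceq(I+Q^2)/2$, its trace is at most the average of the two traces. Its log-determinant exceeds the average by at least $\log\frac{(1+\gamma)^2}{4\gamma}\ge\log\frac{49}{48}$.

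Suppose next that $Q\succ\frac34I$. Use $\mathcal E(\bar\zeta,Q+ee^{\rm T}/4)$. For a constraint of $K$ with normal $b'$ and slacks $\sigma_0,\sigma_1$ at $\zeta_0,\zeta_1$,
$$\|b'\|_Q^2+\tfrac14\langle b',e\rangle^2\le\sigma_0\sigma_1+\tfrac14(\sigma_1-\sigma_0)^2=\tfrac14(\sigma_0+\sigma_1)^2.$$
So this ellipsoid lies in $K$. We have $Q\preceq(I+Q^2)/2$, and the additional trace cost $\frac18\|e\|_\Pi^2$ is paid by the gain in $g$.

The new constraint gives $\langle b,e\rangle\ge\|Qb\|-\frac12\ge\frac13\|Qb\|$. Hence $\|Q^{-1}e\|\ge\frac13$ and $e^{\rm T}Q^{-1}e\ge\frac1{12}$. The log-determinant exceeds the average by $\log(1+e^{\rm T}Q^{-1}e/4)\ge\log\frac{49}{48}$. ∎

**Lemma 3.** *Algorithm 1 returns $\bar x\in X$ with $P(\bar x)-P^*\le\Delta/2$. Given a point within a known distance $r_1$ of the minimizer of (4), a $\delta$-minimizer can be computed with*
$$O\Big(\big(m+\sqrt{L/\mu}\big)\log^3\Big(2+(L+\rho\|B\|^2)\Big(\frac1\mu+\frac{r_1^2}\delta\Big)\Big)\Big)$$
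*gradients of $f$ and projections onto $X$.*

*Proof.* In this proof, $x^*$ is the minimizer of (4) and $s^*=\nabla f(x^*)$.

*Step 1: the function $\Psi$ controls $P$.* Write $P(x)-P^*=\mathcal D_f(x,x^*)+\chi(x)$, where
$$\chi(x)=\langle s^*,x-x^*\rangle+\psi(Bx)-\psi(Bx^*).$$
Optimality of $x^*$ gives $\chi\ge0$ on $X$. By (1), we have $\|s^0-s^*\|^2\le2L\Delta$. Smoothness and (1) also give
$$\mathcal D_f(x,x^*)\le\mathcal D_f(v,x^*)+\langle\nabla f(v)-s^*,x-v\rangle+\tfrac L2\|x-v\|^2\le2\mathcal D_f(v,x^*)+L\|x-v\|^2.$$
Therefore, for all $v$ and all $x\in X$,
$$\begin{aligned}
\Psi(v,x)-P^*&=\mathcal D_f(v,x^*)+\chi(x)+\langle s^0-s^*,x-v\rangle+\tfrac{33L}2\|x-v\|^2\\
&\ge\tfrac12\big(P(x)-P^*\big)-\frac{\|s^0-s^*\|^2}{64L}\ \ge\ \tfrac12\big(P(x)-P^*\big)-\eta.
\end{aligned}\tag{8}$$

*Step 2: null steps.* At the maximizer of (5), let $\tau^2$ be the Schur complement of the $(s,y)$ block in $\Sigma$. Every vector $b$ with last entry $-1$ satisfies $\|b\|_\Sigma\ge\tau$.

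Apply $\gamma-1-\log\gamma\ge0$ to the eigenvalues of the $(s,y)$ block of $\Pi\Sigma$. This gives $-\theta\omega(\Sigma)\le\theta\log(\tau/\theta)\le\tau/2$, and hence
$$h(v)\le t+\tau/2-\langle s,v\rangle-\psi^*(y).\tag{9}$$
With the constraint $j=0$, this yields $h(x^0)\le\psi(Bx^0)$. So initially $F(v)\le P^*+\Delta$.

In a null step, (6) and (9) show that the new constraint has slack at most $\tau/2$. By Lemma 2, the step lowers $F(v)$ by at least $\theta/49$.

*Step 3: serious steps.* The projection satisfies
$$\langle s+B^{\rm T}y,x^+-x^*\rangle\le\tfrac\lambda2\big(\|z-x^*\|^2-\|x^+-x^*\|^2-\|x^+-z\|^2\big).$$
Combine this with the failure of (6), the inequality $\langle y,Bx^*\rangle-\psi^*(y)\le\psi(Bx^*)$, and convexity of $f$. We obtain
$$F(v)-P^*\le\langle G,v-x^*\rangle+\tfrac\lambda2\big(\|z-x^*\|^2-\|x^+-x^*\|^2\big)-\tfrac\lambda4\|x^+-z\|^2.$$
The line search gives $\langle G,v-z\rangle\le\eta$. With $z^+=x^+-G/\lambda$, we also have
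$$\langle G,z-x^+\rangle\le\tfrac\lambda4\|x^+-z\|^2+\frac{\|G\|^2}\lambda,$$
$$\langle G,x^+-x^*\rangle=\tfrac\lambda2\big(\|x^+-x^*\|^2-\|z^+-x^*\|^2\big)+\frac{\|G\|^2}{2\lambda}.$$
Hence
$$F(v)-P^*\le\eta+\tfrac\lambda2\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)+\frac{3\|G\|^2}{2\lambda}.\tag{10}$$
The update of $v$ then lowers $F(v)$ by at least $\|G\|^2/(68L)$.

Thus the running value $F(v)$ never increases. As long as it is at least $P^*-\Delta$, there have been at most $98\Delta/\theta$ null steps, and the serious steps satisfy $\sum\|G\|^2\le136L\Delta$. Summing (10) over the first $k$ serious steps and using $\|x^0-x^*\|^2\le2\Delta/\mu$ then gives
$$k\big(F(v)-P^*-\eta\big)+\tfrac\lambda2\|z-x^*\|^2\le29\sqrt{L/\mu}\,\Delta.\tag{11}$$
In particular, all values of $z$ so far satisfy $\|z-x^*\|^2\le C\Delta/\mu$.

*Step 4: accuracy of the model.* Let $z^j$ be the value of $z$ that generated $x^j$, with $z^0=x^0$. Suppose that at most $100\Delta/\theta$ points are stored and that $\|z^j-x^*\|^2\le C\Delta/\mu$ for all $j$. We claim that, for every $v$,
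$$F(v)\ge\min_{x\in\operatorname{conv}\{x^j\}}\Psi(v,x)-2\eta.\tag{12}$$

By the minimax theorem, the minimum in (12) equals
$$f(v)+\max_{s,y}\Big\{\min_j\big(\langle s,x^j\rangle+\langle y,Bx^j\rangle\big)-\langle s,v\rangle-\frac{\|s-s^0\|^2}{2L_1}-\psi^*(y)\Big\}.$$
Take the maximizing $(s,y)$, and let $t$ be the inner minimum minus $\eta$. Constraint $j$ has normal $b_j=(x^j,Bx^j,-1)$ and slack at least $\sigma_j=\eta+c_j$. Choose
$$\Sigma=\Big(\Pi+\sum_jb_jb_j^{\rm T}/\sigma_j^2\Big)^{-1}.$$
Then $\|b_j\|_\Sigma\le\sigma_j$, so the ellipsoid is feasible in (5). Also $\operatorname{tr}(\Pi\Sigma)\le p+m$. It remains to show that $\theta\omega(\Sigma)\le\eta$.

Apply the shear $(s,y,t)\mapsto(s+tx^*,y+tBx^*,t)$ to the normals. It has determinant one, and it leaves $\Pi$ unchanged under congruence. Since $\Pi\preceq\bar\Pi$, we get $2\omega(\Sigma)\le\log\det(I+Q)$, where
$$Q=\sum_j\frac{\tilde b_j\tilde b_j^{\rm T}}{\sigma_j^2},\qquad\tilde b_j=\big(\sqrt{\theta L_1}\,(x^j-x^*),\ \sqrt{\theta\rho}\,B(x^j-x^*),\ -\theta\big).$$
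The offsets ensure that
$$\sigma_j^2\ge\max\{\eta^2,\ \eta\lambda\|x^j-z^j\|^2\}.$$
With the two hypotheses of this step, $\lambda\ge\mu$ and $\theta\le\Delta$, this gives $\operatorname{tr}Q\le C(L+\rho\|B\|^2)/\mu$.

Now let $\mathcal S=\operatorname{span}\{z^j-x^*\}\times\mathbb R^{m+1}$. The point $z$ changes only in serious steps, so $\dim\mathcal S\le C(m+\sqrt{L/\mu})$. The component of $\tilde b_j$ orthogonal to $\mathcal S$ has squared norm at most $\theta L_1\|x^j-z^j\|^2$. Hence the trace of $Q$ on $\mathcal S^\perp$ is at most
$$\frac{100\Delta}\theta\cdot\frac{\theta L_1}{\eta\lambda}\le C\sqrt{L/\mu}.$$
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $\mathcal S$ and $\mathcal S^\perp$,
$$\log\det(I+Q)\le\dim\mathcal S\cdot\log(1+\operatorname{tr}Q)+C\sqrt{L/\mu}\le C\big(m+\sqrt{L/\mu}\big)\Gamma.$$
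These constants do not depend on $C_0$. A large enough $C_0$ therefore proves (12).

*Step 5: conclusion.* Step 4 applies to the initial model. Whenever (12) holds, (8) gives $F\ge P^*-3\eta\ge P^*-\Delta$ everywhere. Step 3 then shows that the next model has at most $98\Delta/\theta+2\le100\Delta/\theta$ points and satisfies the hypotheses of Step 4. By induction, (11) and (12) hold throughout.

At termination, (11) gives $F(v)\le P^*+2\eta$. By (8) and (12), $P(\bar x)-P^*\le10\eta<\Delta/2$.

The phase has $O((m+\sqrt{L/\mu})\Gamma)$ iterations. The point $v$ moves either toward $z$ or by gradient steps. By the Cauchy–Schwarz inequality, the gradient steps have total length at most $C\sqrt{\Delta/\mu}$. Hence $\|v-z\|^2\le C\Delta/\mu$, and each line search uses $O(\Gamma)$ gradients.

Finally, put $L_P=L+\rho\|B\|^2$. One projected gradient step on $P$ with step size $1/L_P$, taken from the given point, produces a point of $X$ with gap at most $L_Pr_1^2/2$. Repeating the phase until the gap bound is at most $\delta$ proves the lemma. ∎

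**Theorem 1.** *Let Assumptions 1 and 2 hold, and let communication be unrestricted. An $\varepsilon$-solution can be computed deterministically with*
$$\tilde O\big(\sqrt\kappa+\min\{m,\ aMR/\varepsilon\}\big)$$
*local steps per agent.*

*Proof.* Apply Lemma 3 to (3), and then use Lemma 1. A gradient of $f$ and a projection onto $X$ cost one local step at each agent. This gives $\tilde O(\sqrt\kappa+m)$.

The other bound is the classical one for penalty methods [18]. After scaling, (3) has condition number at most $\kappa+4a^2$. The accelerated projected gradient method [19] needs the square root of this number of steps, times a logarithm. ∎

The agents need not exchange their vectors to run Algorithm 1 on (3). Program (5) is invariant under orthogonal maps of the primal space. It therefore depends only on the vectors $Ax^j$ and on the inner products among $s^0$, $v$ and the $x^j$, and its optimal $s$ lies in the span of these vectors. All these data are sums of local quantities. This implementation still communicates at every step, which Algorithm 2 avoids.

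### 4.2 Number of Rounds

Throughout this subsection, $\frac12(L+4a^2)^{-1/2}\le r\le4$. All distances, smoothness constants and inverse tolerances that enter logarithms are then bounded by fixed powers of $\mathcal N$.

**Lemma 4.** *Stages 1 and 2 use $\tilde O(m)$ queries and $\tilde O(\sqrt\kappa+m^2)$ local steps per agent. Their output satisfies $J=\tilde O(m)$ and*
$$\|\tilde x-x^*\|\le3r,\qquad\|S^{-1}(y^*-\bar y)\|\le\tfrac15,\qquad\sum_i\|SA_i(x_i^*-\tilde x_i)\|\le W.\tag{13}$$

*Proof.* Let $q^*=\max q$. Since $Ax^*=d$, for every $y$ we have
$$f^*\le q(y^*)\le q^*\le\mathcal L(x^*,y)\le f^*+\Delta/2.\tag{14}$$
The function $q$ is $(a^2/\ell)$-smooth. Because of agent $n+1$, it is strongly concave with modulus $1/(4+4m^2)$. Hence the set $Y=\{q\ge q^*-\Delta/2\}$ contains $y^*$, contains a ball of radius $\sqrt{\Delta\ell}/a$, and has diameter at most $6m\sqrt\Delta$. By Lemma 1, $Y\subseteq K_0$.

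For a query at $y$ and any $y'$,
$$\langle A\hat x-d,y'-y\rangle\ge q(y')-\mathcal L(\hat x,y).\tag{15}$$
We use Lemma 2 with $g=0$ and $\Pi=0$. It says that every cut in Stages 1 and 2 lowers the log-volume of the largest inscribed ellipsoid by at least $1/49$.

*Stage 1.* Suppose that all reported values were below $q^*-\delta$. By (15), the stage would not stop early, and every cut would keep $\{q\ge q^*-\delta\}$. This set contains a ball of radius $\sqrt{2\delta\ell}/a$, which contradicts the number of cuts. Thus $|\hat q-q^*|\le\delta$, and the price $\hat y$ that produced $\tilde x$ satisfies $q(\hat y)\ge q^*-2\delta$.

Let $x'$ minimize $\mathcal L$ at the maximizer of $q$. Then $Ax'=d$ and $\mathcal L(x',\cdot)\equiv q^*$. Both $x'$ and $\tilde x$ are $2\delta$-minimizers of the $\ell$-strongly convex function $\mathcal L(\cdot,\hat y)$. Hence $\|A\tilde x-d\|\le4a\sqrt{\delta/\ell}$. By the choice of $\delta$ and by (14),
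$$\mathcal L(x,y)\le q^*+\Delta\qquad\text{for }x\in\{\tilde x,x^*\},\ y\in K_0.\tag{16}$$
Moreover, $\tilde x$ and $x^*$ are $\Delta$-minimizers of $\mathcal L(\cdot,\hat y)$. So $\|\tilde x-x^*\|\le2\sqrt{2\Delta/\ell}\le3r$.

*Stage 2.* A cut is made only when the reported value is below $q^*-\Delta/2$. By (15), every cut keeps $Y$, so there are $\tilde O(m)$ cuts. Each accepted pair at least doubles $\det Z$, and $\|e\|^2\le m\varrho^2$. After $J$ acceptances,
$$2^Jr_0^{2m}\le\det Z\le(r_0^2+Jm\varrho^2)^m.$$
Hence $J=\tilde O(m)$ and the stage terminates.

John's theorem [14] states that a convex body in $\mathbb R^m$ lies in the $m$-fold dilation, about its center, of its largest inscribed ellipsoid. Since $y^*\in K$ and $\Sigma\preceq4Z$, we obtain $\|y^*-\bar y\|_{Z^{-1}}\le2m$. This is the second inequality in (13).

For the third, consider an accepted pair $y^\pm$, with $y^+-y^-=2e$. It satisfies $q(y^\pm)\ge q^*-2\Delta$. Define the nonnegative gaps
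$$\gamma_i^\pm(x)=\mathcal L_i(x_i,y^\pm)-q_i(y^\pm).$$
By (16), $\sum_i\gamma_i^\pm(x)\le3\Delta$ for $x\in\{\tilde x,x^*\}$. Also,
$$2\langle e,A_i(x_i^*-\tilde x_i)\rangle=\gamma_i^+(x^*)-\gamma_i^-(x^*)-\gamma_i^+(\tilde x)+\gamma_i^-(\tilde x).$$
Consequently
$$\sum_i|\langle e,A_i(x_i^*-\tilde x_i)\rangle|\le6\Delta,$$
with no dependence on $n$. Now use $\|Z^{1/2}u\|\le r_0\|u\|+\sum_e|\langle e,u\rangle|$, where the sum runs over the accepted pairs. With the choice of $r_0$, this gives $\sum_i\|Z^{1/2}A_i(x_i^*-\tilde x_i)\|\le(6J+1)\Delta$, which proves (13).

*Cost.* By (14), the minimizer of $\mathcal L(\cdot,y^*)$ is within distance $r$ of $x^*$. The minimizer of $\mathcal L(\cdot,y)$ is $(a/\ell)$-Lipschitz in $y$. So for $y\in K_0$, it is within distance $2r+2a\varrho\sqrt m/\ell$ of $x^{\rm c}$. Its condition number is at most $1+\kappa/m^2$. By Lemma 3 with $\psi=0$, a query costs $\tilde O(m+\sqrt\kappa/m)$ local steps. ∎

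**Lemma 5.** *Stage 3 returns $x^T\in X$ with $\|x^T-x^*\|\le r/2$. It uses $\tilde O(m^4)$ network sums and $\tilde O(\sqrt\kappa+m^5)$ parallel local steps.*

*Proof.* Put $\xi^*=S^{-1}(y^*-\bar y)\in\mathcal B$, $w_i^*=w_i(x^*)$ and $w_i^k=w_i(z^k)$. Define
$$G_k=k\big[f(x^k)+\langle y^*,Ax^k-d\rangle-f^*\big]\ \ge\ \tfrac{k\mu}2\|x^k-x^*\|^2,$$
$$E_k=G_k+\mathcal D_\Omega(x^*,z^k)+25H\|\xi^k-\xi^*\|^2.$$
We prove by induction that $E_k\le6H$ for $k\le T$.

*Properties of $\varphi$.* The Hessian of $\varphi^*$ at $\pi$ lies between $\beta I$ and $\beta\cosh\|\pi\|\,I$. So $\varphi$ is $(1/\beta)$-smooth, and $\Omega$ is $L_\Omega$-smooth. Also $0\le\varphi(w)\le\|w\|\operatorname{arsinh}(\|w\|/\beta)$. By (13),
$$\sum_i\varphi(2w_i^*)\le H,\qquad\sum_i\varphi(w_i^*)\le H/2.$$
Since $w_i^0=0$, (13) gives $E_0\le H/2+H/2+H=2H$.

Suppose that $E_k\le6H$, and let $\pi_i=\nabla\varphi(w_i^k)$. We have
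$$\mathcal D_\varphi(w_i^*,w_i^k)=\varphi(w_i^*)+\varphi^*(\pi_i)-\langle\pi_i,w_i^*\rangle,$$
$$\langle\pi_i,w_i^*\rangle\le\varphi^*(\pi_i/2)+\varphi(2w_i^*)\le\tfrac12\varphi^*(\pi_i)+\varphi(2w_i^*).$$
Therefore
$$\sum_i\beta\cosh\|\pi_i\|\le W+2E_k+2H\le15H.$$
For $\|e\|\le1$ and any $w$, the Fenchel inequality and the Hessian bound give
$$\langle e,w-w_i^k\rangle-\mathcal D_\varphi(w,w_i^k)\le\mathcal D_{\varphi^*}(\pi_i+e,\pi_i)\le\tfrac32\|e\|^2\beta\cosh\|\pi_i\|.$$
Take $w=w_i^{k+1}$ and sum over $i$. This yields
$$\langle e,U^{k+1}-U^k\rangle\le\mathcal D_\Omega(z^{k+1},z^k)+25H\|e\|^2.\tag{17}$$

*The price update.* Let $e=\xi^{k+1}-\hat\xi^k$, so that $\|e\|\le1$. Add the optimality inequalities of the two projections in (7), tested at $\xi^{k+1}$ and at $\xi^*$ respectively. We get
$$\langle U^{k+1},\xi^*-\hat\xi^k\rangle\le25H\big(\|\xi^k-\xi^*\|^2-\|\xi^{k+1}-\xi^*\|^2-\|e\|^2\big)+\langle e,U^{k+1}-U^k\rangle.\tag{18}$$

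*The local update.* Let $z^+$ be the exact minimizer of $\Phi_k$. Since $\Phi_k-\Omega$ is convex, every feasible $z$ satisfies
$$\Phi_k(z)\ge\Phi_k(z^+)+\mathcal D_\Omega(z,z^+).$$
In particular, $\mathcal D_\Omega(z^{k+1},z^+)\le\delta'$. The three-point identity, (1) and the $\nu$-strong convexity of $\Omega$ give
$$\begin{aligned}
\mathcal D_\Omega(x^*,z^+)&\ge\mathcal D_\Omega(x^*,z^{k+1})-2\sqrt{\frac{L_\Omega\delta'}\nu\,\mathcal D_\Omega(x^*,z^{k+1})}\\
&\ge\Big(1-\frac1{2T}\Big)\mathcal D_\Omega(x^*,z^{k+1})-\frac{2TL_\Omega\delta'}\nu.
\end{aligned}$$
The point $z=x^*$ is feasible, and convexity gives $\Phi_k(x^*)\le kf(x^k)+f^*+\mathcal D_\Omega(x^*,z^k)$. Also,
$$(k+1)(Ax^{k+1}-d)-k(Ax^k-d)=Az^{k+1}-d.$$
Combining these facts with the definition of $\delta'$, we obtain
$$\begin{aligned}
&G_{k+1}+\Big(1-\frac1{2T}\Big)\mathcal D_\Omega(x^*,z^{k+1})+\mathcal D_\Omega(z^{k+1},z^k)\\
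&\qquad\le G_k+\mathcal D_\Omega(x^*,z^k)+\langle U^{k+1},\xi^*-\hat\xi^k\rangle+\frac HT.
\end{aligned}\tag{19}$$

Inequalities (17)–(19) imply
$$\Big(1-\frac1{2T}\Big)E_{k+1}\le E_k+\frac HT.$$
Since $(1-\frac1{2T})^T\ge\frac12$, iterating gives $E_{k+1}\le2(E_0+H)\le6H$. This completes the induction. At $k=T$, it yields $\|x^T-x^*\|^2\le12H/(\mu T)\le r^2/4$.

*Cost.* By Lemma 4, $W=\tilde O(m^4)\mu r^2$. Hence $T=\tilde O(m^4)$.

Put $v_i=(kx_i^k+z_i^k)/(k+1)$. In the variable $x_i=(kx_i^k+z_i)/(k+1)\in X_i$, and up to a constant, agent $i$ minimizes
$$(k+1)\Big[f_i(x_i)+\langle\bar y+S\hat\xi^k,A_ix_i\rangle+\frac{\nu(k+1)}2\|x_i-v_i\|^2\Big]+\mathcal D_\varphi\big(w_i^k+(k+1)SA_i(x_i-v_i),\,w_i^k\big).$$
This has the form (4), with $\rho=1/\beta$ and $B=(k+1)SA_i$. The first term has condition number at most $1+L/(\nu(k+1))$.

Inequalities (17)–(19) also apply to the exact minimizer $z^+$, without the error terms. They give $\mathcal D_\Omega(x^*,z^+)\le E_k\le6H$. So $\|z^+-z^k\|\le21r$, and the local minimizer is within distance $21r$ of $v_i$.

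Finally, $T/\nu\le441/\mu$. By Lemma 3, the number of parallel local steps is
$$\tilde O\Big(\sum_{k=1}^T\Big(m+\sqrt{\frac L{\nu k}}\Big)\Big)=\tilde O\big(mT+\sqrt{LT/\nu}\big)=\tilde O\big(m^5+\sqrt\kappa\big).\qquad∎$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. In the model of Section 2.2, an $\varepsilon$-solution of (2) can be computed deterministically with $\tilde O(\sqrt\kappa+m^5)$ parallel local steps and $\tilde O(m^4)$ network sums. The total number of rounds is*
$$\tilde O\big(\sqrt\kappa+m^5+Dm^4\big).$$

*Proof.* Start from $x^{\rm c}=(x^{\rm in},0)$ and $r=4$, as Lemma 1 permits. Run epochs of Algorithm 2, halving $r$ each time, until $r\le(L+4a^2)^{-1/2}$. There are $O(\log\mathcal N)$ epochs, and Lemmas 4 and 5 bound the cost of each.

Then discard $x_{n+1}$ and take one projected gradient step on (3) with step size $1/(L+4a^2)$. This needs one network sum. The resulting point has gap at most $(L+4a^2)r^2/2\le\frac12$. By Lemma 1, it is an $\varepsilon$-solution. ∎

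## 5. Lower Bounds

We return to the original scaling.

**Theorem 3.** *Let $\mu=0$, fix $L,R,M,a,m,\varepsilon$, and let $p$ be sufficiently large. Consider a deterministic algorithm that returns an $\varepsilon$-solution on all instances satisfying Assumptions 1 and 2. Even with free communication, on some instance some agent takes at least*
$$\frac1C\Big(\sqrt{LR^2/\varepsilon}+\min\{m,aMR/\varepsilon\}\Big)-C$$
*local steps. If $aMR>\varepsilon$, then in the model of Section 2.2 the algorithm also needs at least $D$ rounds on some instance.*

*Proof.* It suffices to prove the two terms separately. In sufficiently high dimension, deterministic unconstrained minimization of an $L$-smooth convex function needs $\Omega(\sqrt{LR^2/\varepsilon})-O(1)$ first-order evaluations [20]. Taking $A=0$ and $d=0$ gives the first term.

For the second, let $k\ge2$ be an integer with $2k\le m$ and $k<aMR/(2\varepsilon)$. Take $f=0$, $x^{\rm in}=0$, and $X_i=\{0\}$, $A_i=0$ for $i>1$. Agent 1 works in $\mathbb R^m\times\mathbb R^m$, with $A_1=a[I_m\ 0]$. Let $e_1,\dots,e_k$ be orthonormal in the first factor and $g_1,\dots,g_k$ orthonormal in the second. Define the mutually orthogonal vectors
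$$b_j=\tfrac12(e_j+g_j-e_{j+1}+g_{j+1})\quad(j<k),\qquad b_k=\tfrac12(e_k+g_k).$$
Put $X_1=\operatorname{span}\{b_j\}$, $\tau=R/\sqrt k$ and $d=a\tau e_1/2$. Then $\tau\sum_jb_j$ is a solution of norm at most $R$, with multiplier $0$.

Fix $e_1$ and $g_1$. When the $t$-th projection is requested, choose $e_{t+1}$ and $g_{t+1}$ orthogonal to all previously chosen vectors and to all points submitted so far. This is possible because $2k\le m$. The answer depends only on $b_1,\dots,b_t$, so later choices are consistent with it.

Suppose the algorithm requests at most $k-2$ projections. Treat its output as one more submitted point and choose the remaining vectors in the same way. The output is then orthogonal to $b_k$. If it lies in $X_1$, it equals $\sum_j\alpha_jb_j$ with $\alpha_k=0$. Setting $\alpha_0=\tau$, we get
$$\|Ax-d\|=\frac a2\Big(\sum_{j=1}^k(\alpha_j-\alpha_{j-1})^2\Big)^{1/2}\ge\frac{a\tau}{2\sqrt k}=\frac{aR}{2k}>\frac\varepsilon M.$$
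So the output is not an $\varepsilon$-solution.

For the last claim, take zero costs and two agents at distance $D$. One holds the demand $\pm aR\,e_1$. The other holds the only free variable, a scalar with constraint column $ae_1$. Since $\varepsilon/M<aR$, its output must depend on the sign, which takes $D$ rounds to reach it. ∎

For convex costs in high dimension, Theorem 1 is therefore optimal among deterministic methods, up to logarithms. Theorem 2 is optimal in the same sense whenever $\sqrt\kappa\ge m^5+Dm^4$. It is also optimal for every fixed $m$ when $aMR>\varepsilon$, where the number of rounds is $\tilde\Theta(\sqrt\kappa+D)$.

## 6. Conclusions

In the model of Section 2, the coupling constraints and the network add to the cost of one local minimization and multiply it only by logarithmic factors. This holds for smooth convex costs, arbitrary closed convex local sets and any number of agents.

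The bounds count gradients, projections and messages. They rely on known problem bounds, a spanning tree and exact auxiliary arithmetic, and the algorithms have not been tested numerically. We do not claim that the powers $m^4$ and $m^5$ are optimal. It remains open whether $\tilde O(\sqrt\kappa+m)$ local steps and $\tilde O(m)$ network sums can be achieved together.
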